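# Billiard Trajectories as Optimal Mechanisms for Collecting Non-uniform Circular Data under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Circular data, such as headings and times of day, are rarely uniform. On the real line, randomized response on bins is the optimal way to exploit a known data distribution under local differential privacy (LDP). On the circle, the available optimality results treat all directions alike.

This paper determines the optimal LDP mechanisms on the circle for every positive prior density and a broad class of error metrics. Each privacy level has a unique *rotation number*, which varies continuously. If it equals $k/n$ in lowest terms, the smallest optimal mechanism has exactly $n$ outputs. If it is irrational, the optimal mechanism is unique, and its outputs fill the circle or a Cantor set. Rational and irrational values occur for every prior, and Cantor sets occur for every non-uniform histogram.

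Under cosine error, a prior with zero mean vector defines a convex billiard table, and the optimal mechanisms follow billiard trajectories in it. Elliptical tables give a closed form at every privacy level. Among continuous, antipodally symmetric priors, they are the only ones that always admit an optimal mechanism with two outputs or with full support.

**Keywords:** local differential privacy, circular data, optimal mechanism, convex billiards, Aubry–Mather theory

## 1 Introduction

Many sensitive measurements are angles, and a collector often knows roughly how they are distributed. Vehicle headings, for example, follow the street grid. *Local differential privacy* (LDP) lets each user randomize a measurement before reporting it, and a public prior can make the report more accurate at no cost in privacy.

Zheng, Mishra and Hu [1] designed a piecewise-based mechanism for the circular domain. It raises the output density on an arc of fixed width around the input. They ask how many pieces an optimal mechanism needs, and they suggest tuning the mechanism when the data concentrate near one point. For a general prior on the *line*, Ghazi et al. [2] showed that it is optimal to cut the domain into finitely many bins and apply randomized response (RR).

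One design has a continuum of outputs and the other has finitely many. This raises a question: *when circular data are not uniform, does the optimal mechanism keep its continuum of outputs, or collapse to bins?*

We show that both can happen, and that there are two further possibilities. The bins can wind around the circle several times before closing up, and the outputs can form a Cantor set. Our contributions are as follows.

- *(Classification)* For every positive prior density, we characterize the optimal mechanisms among all LDP mechanisms and determine how many outputs they need.
- *(Billiard correspondence)* Under cosine error and a prior with zero mean vector, the optimal mechanisms are billiard trajectories. The optimal error is determined by the perimeters of inscribed polygons. To our knowledge, this connection is new.
- *(Closed form and rigidity)* We solve a family of non-uniform priors explicitly. We prove that no other continuous, antipodally symmetric prior always has an optimum with two outputs or full support.

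**Structure.** Section 3 treats general priors and error metrics. Section 4 treats cosine error. Complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Formulation

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with arc distance $d(x,y)\in[0,\pi]$. A *prior* is a probability density $f$ on $\mathbb T$ that is positive almost everywhere. The error metric is $\ell(d(x,y))$, where $\ell\in C^1[0,\pi]$, $\ell(0)=0$, and $\ell'>0$ on $(0,\pi)$. Examples are the absolute error $\ell(u)=u$, the square error $u^2$, and the cosine error $1-\cos u$.

A mechanism is a Markov kernel $\mathcal M$ from $\mathbb T$ to $\mathbb T$. Its error is
$$
Err(\mathcal M)=\iint \ell(d(x,y))\,\mathcal M_x(dy)\,f(x)\,dx. \tag{1}
$$
We identify mechanisms that agree for almost every input.

### 2.2 Local Differential Privacy

**Definition 2.1.** For $\varepsilon>0$, a mechanism is $\varepsilon$-LDP if $\mathcal M_x(B)\le e^\varepsilon\mathcal M_{x'}(B)$ for all inputs $x,x'$ and Borel sets $B$.

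The measures $\mathcal M_x$ then share one support, the *output set*. Let $Err^*(\varepsilon)$ be the infimum of (1) over all $\varepsilon$-LDP mechanisms. This class includes any private message followed by any post-processing into $\mathbb T$. Throughout,
$$
\lambda=1/(e^\varepsilon-1).
$$

### 2.3 Existing Mechanisms

The circular mechanism OGPM [1] has two density levels with ratio $e^\varepsilon$. The higher level covers the arc of half-width $\pi/(1+e^{\varepsilon/2})$ around $x$. RR-on-Bins [2] assigns one output to each of $n$ bins. The output of the true bin is $e^\varepsilon$ times as likely as each other output.

**Table 1: Scope of the optimality results.**

| | Domain | Prior | Competing mechanisms | Output set |
|---|---|---|---|---|
| OGPM [1] | Interval, circle | Worst case | Piecewise-based, under a hypothesis | Whole domain |
| RR-on-Bins [2] | Line | Finitely supported | All | Finite |
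| This paper | Circle | Any positive density | All | Finite, Cantor set, or circle |

## 3 Rotation Mechanism

This section introduces a family that contains both designs and, as we prove, every optimal mechanism.

A *profile* is a nondecreasing, left-continuous function $g:\mathbb R\to\mathbb R$ with $g(t+1)=g(t)+2\pi$. Let $\nu_g$ be the law of $g(t)\bmod 2\pi$ for uniform $t\in[0,1)$. Every probability measure on $\mathbb T$ has this form: take its quantile function.

**Definition 3.1.** Given a profile $g$ and a *rotation number* $\omega\in[0,1]$, put
$$
h(t)=\tfrac12\big(g(t-\omega)+g(t)\big),\qquad s(x)=\max\{t:h(t)\le x\}.
$$
The rotation mechanism $\mathcal M_{g,\omega}$ samples $t\in\mathbb R/\mathbb Z$ with density
$$
\frac{\lambda+\mathbf 1[t\in(s(x)-\omega,s(x)]]}{\lambda+\omega}
$$
and reports $g(t)\bmod 2\pi$.

It is $\varepsilon$-LDP because $(\lambda+1)/\lambda=e^\varepsilon$. Its output set is $\mathbb T$ exactly when $g$ is continuous. The inputs that give $t$ the higher density form the arc
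$$
A(t)=[h(t),h(t+\omega)).
$$

The profile $g(t)=2\pi t$ gives the piecewise-based mechanism of half-width $\pi\omega$. A profile with $n$ steps of length $1/n$, together with $\omega=k/n$, gives what we call *$(k,n)$-RR*. It has $n$ output points, and the $k$ nearest to the input are $e^\varepsilon$ times as likely as the others. The case $k=1$ is RR-on-Bins.

### 3.1 Reduced Form

For $y\le y'\le y+2\pi$, define
$$
U(y)=\int_{\mathbb T}\ell(d(x,y))f(x)\,dx,\qquad
C(y,y')=\int_y^{y'}\ell\big(\min(x-y,y'-x)\big)f(x)\,dx.
$$

**Lemma 3.2.** Every $\varepsilon$-LDP mechanism can be written as
$$
\mathcal M_x(dy)=\frac{\lambda+a(x,y)}{\lambda+\omega}\,\nu(dy),\qquad 0\le a\le1,\qquad \int a(x,y)\,\nu(dy)=\omega, \tag{2}
$$
with $\nu$ a probability measure. We then say that it has *type* $(\nu,\omega)$. If $\nu=\nu_g$, its error is at least
$$
Err(\mathcal M_{g,\omega})=\frac1{\lambda+\omega}\int_0^1\Big[\lambda U(g(t))+C\big(g(t),g(t+\omega)\big)\Big]dt, \tag{3}
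$$
with equality only if $\mathcal M=\mathcal M_{g,\omega}$.

*Proof.* (Sketch) Once the type is fixed, each input should spend its extra mass $\omega$ on the nearest outputs. See Appendix A.1. ∎

**Theorem 3.3.** An optimal mechanism exists, and the optimal mechanisms are the rotation mechanisms that minimize (3).

Among mechanisms with at most $N$ outputs, some $(k,n)$-RR with $n\le N$ is optimal. Its error is
$$
Err_N^*=\min\ \frac{\sum_{j=0}^{n-1}[\lambda U(y_j)+C(y_j,y_{j+1})]}{n\lambda+k}. \tag{4}
$$
The minimum is over $n\le N$, integers $k$, and chains $y_0,\dots,y_n=y_0+2\pi k$ with $0\le y_{j+1}-y_j\le2\pi$. Moreover, $Err_N^*\to Err^*$.

*Proof.* (Sketch) Existence follows from compactness. A profile with finitely many values defines a circulation, which decomposes into cycles. See Appendix A.2. ∎

### 3.2 Optimal Number of Outputs

**Theorem 3.4.** Fix any prior and error metric. All optimal mechanisms at level $\varepsilon$ have the same rotation number $\omega(\varepsilon)\in(0,1)$. This function is continuous and tends to $0$ as $\varepsilon\to\infty$.

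1. If $\omega(\varepsilon)=k/n$ in lowest terms, some $(k,n)$-RR is optimal, and every optimal mechanism has at least $n$ outputs.
2. If $\omega(\varepsilon)$ is irrational, the optimal mechanism is unique. Its output distributions have no atoms, and its output set is $\mathbb T$ or a Cantor set.

*Proof.* (Sketch) The flat parts and jumps of an optimal profile are invariant under the shift by $\omega$. Uniqueness follows by mixing optimal mechanisms. See Appendices A.3 and A.4. ∎

By continuity, $\omega$ takes all sufficiently small positive values on any half-line of privacy levels. Hence, **for every prior, there are uncountably many $\varepsilon$ at which no discrete mechanism is optimal.** RR-on-Bins is optimal exactly when $1/\omega(\varepsilon)$ is an integer.

**Example 3.5.** Take the uniform prior and let $\Lambda(u)=\int_0^u\ell$. Then $U=\Lambda(\pi)/\pi$ and $C(y,y')=\Lambda((y'-y)/2)/\pi$. Since $\Lambda$ is convex and $g(t+\omega)-g(t)$ has mean $2\pi\omega$, Jensen's inequality shows that $g(t)=2\pi t$ is optimal. Thus
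$$
Err^*=\min_{\omega}\frac{\lambda\Lambda(\pi)+\Lambda(\pi\omega)}{\pi(\lambda+\omega)}.
$$
This mechanism has the same error at every input, so it is also optimal in the worst case.

For absolute error, $\omega=1/(1+e^{\varepsilon/2})$. This confirms the circular mechanism of [1] without its hypothesis. For square error, $\omega$ solves $2\omega^3+3\lambda\omega^2=\lambda$, and $Err^*=\pi^2\omega^2=\Theta(e^{-2\varepsilon/3})$. The width in [1] gives $\Theta(e^{-\varepsilon/2})$, so the optimality claim there does not extend to square error.

### 3.3 Histogram Priors

To decide whether the outputs fill the circle, we use a certificate. For a continuous function $r:\mathbb T\to[0,\pi]$, put $R_r=\int\ell(r(x))f(x)\,dx$ and
$$
\Psi_r(y)=\lambda\big(U(y)-R_r\big)-\int\big(\ell(r(x))-\ell(d(x,y))\big)_+f(x)\,dx.
$$

**Lemma 3.6.**

1. If $\Psi_r\equiv0$, every $\varepsilon$-LDP mechanism has error at least $R_r$. Equality holds if $a(x,y)=\mathbf 1[d(x,y)<r(x)]$ in (2).
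2. Suppose $\mathcal M_{g,\omega}$ is optimal and $g$ is continuous. Then $r(h(t))=\frac12(g(t)-g(t-\omega))$ defines a $1$-Lipschitz function $r:\mathbb T\to(0,\pi)$ with $\Psi_r\equiv0$ and $R_r=Err^*$. The set $\{x:d(x,g(t))<r(x)\}$ is the interior of $A(t)$.

*Proof.* See Appendix A.5. ∎

**Theorem 3.7.** Assume $\ell(u)\sim cu^p$ as $u\downarrow0$, with $c,p>0$. Suppose that at some point $f$ has one-sided limits that are finite, positive and different. Then for all large $\varepsilon$, no optimal mechanism has output set $\mathbb T$. Consequently, for uncountably many $\varepsilon$, the unique optimal mechanism has a Cantor output set.

*Proof.* (Sketch) With full support, some chain of bins has a boundary exactly at the jump. Its nearby bins are almost equally long, so moving one bin to the denser side lowers the error. See Appendix A.6. ∎

This covers every non-uniform histogram with positive heights, under all three standard error metrics.

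## 4 Optimal Mechanism for Cosine Error

In this section $\ell(u)=1-\cos u$, the error whose minimizer is the circular mean. The prior is continuous, positive and *balanced*, meaning $\int e^{ix}f(x)\,dx=0$. Every *antipodally symmetric* prior, one with $f(x+\pi)=f(x)$, is balanced.

### 4.1 Billiard Form

Define the *table* of the prior by
$$
\gamma(x)=\int_0^xe^{iu}f(u)\,du\in\mathbb C.
$$
This is Minkowski's classical construction. It gives a closed convex $C^2$ curve of perimeter $1$. At $\gamma(x)$, the tangent has direction $x$ and the radius of curvature is $f(x)$.

Let $P_{k,n}$ be the largest perimeter of an inscribed $n$-gon that winds $k$ times. That is, $P_{k,n}$ is the maximum of $\sum_{j<n}|\gamma(x_{j+1})-\gamma(x_j)|$ subject to $x_n=x_0+2\pi k$ and $0\le x_{j+1}-x_j\le2\pi$.

**Theorem 4.1.** If $\mathcal M_{g,\omega}$ is optimal, then for every $t$ the points $\gamma(h(t+j\omega))$, $j\in\mathbb Z$, are the successive bounces of a billiard trajectory. Its directions of travel are the outputs $g(t+j\omega)$. Moreover,
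$$
1-Err_N^*=\max_{n\le N,\ k}\frac{P_{k,n}}{k+n\lambda},\qquad
1-Err^*=\sup_{n,k}\frac{P_{k,n}}{k+n\lambda}.
$$

*Proof.* (Sketch) The best output for an arc is the direction of its chord. The boundary between two consecutive arcs bisects their outputs, which is the law of reflection. See Appendix A.7. ∎

### 4.2 Closed Form for Elliptical Priors

For $m\in[0,1)$, put $D(x)=\sqrt{1-m\sin^2x}$. We call $f\propto D^{-3}$ and its rotations *elliptical priors*. Their tables are the ellipses of eccentricity $\sqrt m$.

**Theorem 4.2.** Let $f\propto D^{-3}$ and
$$
\varepsilon_c=\ln\frac{1+\sqrt m}{1-\sqrt m}.
$$
For $\varepsilon\le\varepsilon_c$, binary RR with outputs $\pm\pi/2$ is optimal. For $\varepsilon>\varepsilon_c$, the following mechanism is optimal:
$$
pdf[\mathcal M(x)=y]=\frac{w(y)}Z\cdot
\begin{cases}e^\varepsilon&\text{if }d(x,y)<r(x),\\ 1&\text{otherwise},\end{cases}
$$
where
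$$
r(x)=\arcsin\big(JD(x)\big),\qquad w(y)=\big(1-J^2(1-m)-m\sin^2y\big)^{-1/2}.
$$
The normalizing constant $Z$ does not depend on $x$, and $J\in(0,1)$ is the unique solution of
$$
\int\big(\sin x-\cos r(x)\big)_+f(x)\,dx=\lambda\int\cos r(x)\,f(x)\,dx. \tag{5}
$$

*Proof.* (Sketch) The formula for $r$ is the classical conserved quantity of the elliptic billiard [10]. We verify Lemma 3.6(1) for it in Appendix A.8. ∎

### 4.3 Rigidity

**Theorem 4.3.** For a continuous, positive, antipodally symmetric prior, the following are equivalent.

1. For every $\varepsilon$, some optimal mechanism has two outputs or has output set $\mathbb T$.
2. The prior is elliptical.

*Proof.* (Sketch) Under the first condition, the optimal mechanisms define invariant curves of the billiard, and these sweep out an annulus as $\varepsilon$ varies. A theorem of Bialy and Mironov [11] then forces the table to be an ellipse. See Appendix A.9. ∎

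## 5 Discussion and Extension

**Computation.** Restrict the outputs to $N$ equally spaced points. By rounding, this costs at most $(\pi/N)\max\ell'$. Appendix A.2 reduces the restricted problem to a minimum-ratio cycle on $N$ vertices, where the edge $(y,y')$ has cost $\lambda U(y)+C(y,y')$ and length $\lambda+(y'-y)/2\pi$. This is solvable in polynomial time [14].

**Removing symmetry.** Two recent preprints [13] state that a smooth table of positive curvature is an ellipse whenever invariant curves continuously foliate a boundary collar of its phase cylinder. Lemma A.2 supplies such a foliation without symmetry. Granting their result, a $C^\infty$ positive balanced prior has a full-support optimum for all large $\varepsilon$ only if it is elliptical. None of our theorems depends on those preprints.

**Limitations.** We optimize the error of one report under a public prior. For a general prior, $\omega(\varepsilon)$ is characterized by (3), and we do not give a closed form.

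## 6 Evaluations

We compare exact expected errors at $\varepsilon=\ln2$, where $\lambda=1$.

**Uniform prior, absolute error.** Here $\omega=\sqrt2-1$, so OGPM is the unique optimum, with error $\pi(\sqrt2-1)\approx1.3013$. By Example 3.5, equally spaced $(2,5)$-RR has error $29\pi/70\approx1.3015$. The best RR-on-Bins has error $5\pi/12\approx1.3090$.

**Five equally likely, equally spaced directions, cosine error.** Winding also helps for discrete priors. Let $\varphi=2\cos(\pi/5)$. The unit vectors in a bin sum to a vector of length at most $\varphi$, and of length $1$ for a singleton. So RR-on-Bins with $2,3,4,5$ bins has expected cosine at most
$$
2\varphi/15,\qquad(2\varphi+1)/20,\qquad(\varphi+3)/25,\qquad1/6,
$$
respectively. The largest is about $0.216$. The $(2,5)$-RR on the five midpoints achieves $\varphi/7\approx0.231$. Its table is a regular pentagon and its polygon is the pentagram.

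The gains are modest, but they show that the theorem of [2] fails on the circle.

## 7 Related Work

**Optimal LDP mechanisms.** The closest results are [1] and [2]. Two-level likelihoods are optimal in great generality on finite alphabets [3]. Nam, Park and Lee [4] describe the resulting polytope, whose dimension is exponential in the alphabet size, and simplify it under transitive symmetry. For uniform treatment of directions, cap-shaped mechanisms are optimal for unbiased mean estimation [5]. The exponents in Example 3.5 match those of the staircase mechanism [6]. Favoring several nearest outputs also appears in bipartite randomized response [7].

**Twist maps and billiards.** The integral in (3) is a Percival Lagrangian, as used by Mather [8]. The non-touching argument and the alternative between periodic orbits, circles and Cantor sets come from Aubry–Mather theory [8, 9]. Lemma 3.6 adapts the calibration of invariant curves from that theory. Theorem 3.7 is an analogue of Hubacher's theorem that a jump in curvature destroys caustics near the boundary [12]. Our contribution is to show that the LDP problem has this structure, with the privacy level selecting the rotation number. The only result we import from this literature is [11].

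## 8 Conclusions

On the circle, a single rotation number decides whether an optimal LDP mechanism can be finite and how many outputs it needs. Every positive prior passes through rational and irrational values as the privacy level changes. Under cosine error and a balanced prior, the optimum is a billiard, and the circular piecewise-based mechanism corresponds to the round table.

## A Proofs

### A.1 Proof of Lemma 3.2

**Representation.** The measures $\mathcal M_x$ are mutually absolutely continuous. Let $\mu$ be their greatest lower bound, whose density is the essential infimum of their densities. Each $e^{-\varepsilon}\mathcal M_x$ is a lower bound, so $\mu\le\mathcal M_x\le e^\varepsilon\mu$. Then (2) holds with
$$
\nu=\frac{\mu}{\mu(\mathbb T)},\qquad a(x,\cdot)=\lambda\Big(\frac{d\mathcal M_x}{d\mu}-1\Big),\qquad\omega=\lambda\Big(\frac1{\mu(\mathbb T)}-1\Big).
$$

**Nearest outputs.** Fix $x$ and minimize $\int a(x,y)\ell(d(x,y))\,\nu(dy)$ under the constraints in (2). The minimizers are those with $a=1$ below some threshold distance and $a=0$ above it, $\nu$-almost everywhere. At most two points lie at the threshold. The minimizer is therefore unique unless $x$ is equidistant from two atoms of $\nu$, which happens for only countably many $x$.

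We check that $\mathcal M_{g,\omega}$ makes this choice. Write $s=s(x)$, and take $t\in(s-\omega,s]$ and $t'\in(s,s+1-\omega]$. Since $g(t'-1)\le h(s)\le x<h(t')\le g(t')$,
$$
d(x,g(t'))=\min\big(x-g(t'-1),\,g(t')-x\big).
$$
With $u=\min(t',t+\omega)>s$, we also have
$$
g(t'-1)\le g(t)\le g(t'),\qquad g(t'-1)+g(t)\le2h(s)\le2x<2h(u)\le g(t)+g(t').
$$
These inequalities give $|g(t)-x|\le d(x,g(t'))$, as required.

**Error.** By Fubini's theorem and periodicity,
$$
(\lambda+\omega)Err(\mathcal M_{g,\omega})=\int_0^1\Big[\lambda U(g(t))+\int_{A(t)}\ell(d(x,g(t)))f(x)\,dx\Big]dt. \tag{6}
$$
The arc $A(t)$ extends at most $\pi$ on each side of $g(t)$. Its right part and the left part of $A(t+\omega)$ together contribute $C(g(t),g(t+\omega))$. This gives (3). ∎

### A.2 Proof of Theorem 3.3

**Compactness.** Given a sequence $(g_i,\omega_i)$, add multiples of $2\pi$ so that $g_i(0)\in[0,2\pi)$. By Helly's theorem, along a subsequence $\omega_i\to\omega$ and $g_i\to g$ at every continuity point of some profile $g$. Monotonicity gives $g_i(t+\omega_i)\to g(t+\omega)$ for almost every $t$. The integrals in (3) converge by bounded convergence. Hence (3) has a minimizer, and Lemma 3.2 gives the first claim.

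**From chains to mechanisms.** Extend a chain by $y_{j+n}=y_j+2\pi k$. The arcs
$$
B_j=\big[\tfrac12(y_{j-1}+y_j),\tfrac12(y_j+y_{j+1})\big),\qquad0\le j<n,
$$
have length at most $2\pi$ and cover $\mathbb T$ exactly $k$ times. Report $y_j$ with probability $(\lambda+\mathbf 1[x\in B_j])/(n\lambda+k)$. The error is the ratio in (4). The type consists of the empirical measure of the $y_j$ and the number $k/n$. By Lemma 3.2, the $(k,n)$-RR on these points is at least as good.

**From mechanisms to chains.** By Lemma 3.2, it suffices to consider $\mathcal M_{g,\omega}$ where $g$ takes at most $N$ values modulo $2\pi$. View the pairs $(g(t),g(t+\omega))$, modulo a common shift by $2\pi$, as edges of a finite directed multigraph on these values. Weight each edge by the measure of the corresponding $t\in[0,1)$.

At each vertex, the incoming and outgoing weights agree. So the weights decompose into simple cycles with coefficients $\alpha_i>0$, lengths $n_i\le N$ and winding numbers $k_i$. We have
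$$
\sum_i\alpha_in_i=1,\qquad\sum_i\alpha_ik_i=\frac1{2\pi}\int_0^1\big(g(t+\omega)-g(t)\big)dt=\omega.
$$
Thus (3) is a weighted average of the cycles' ratios in (4), and one ratio is no larger. This proves (4). Rounding the output of an optimal mechanism to a fine grid shows $Err_N^*\to Err^*$. ∎

### A.3 Stationarity of Optimal Profiles

By dominated convergence, $U$ is $C^1$. For $y-2\pi\le u\le y\le v\le y+2\pi$, put
$$
G(u,y,v)=\lambda U'(y)+\int_{(u+y)/2}^y\ell'(y-x)f(x)\,dx-\int_y^{(y+v)/2}\ell'(x-y)f(x)\,dx.
$$
This function is continuous, and it is strictly decreasing in both $u$ and $v$.

**Lemma A.1.** Let $\mathcal M_{g,\omega}$ be optimal. The following hold for all real $t,t'$ and integers $j$.

- **(a)** The point $g(t)$ minimizes $y\mapsto\lambda U(y)+\int_{A(t)}\ell(d(x,y))f(x)\,dx$. Hence $G(g(t-\omega),g(t),g(t+\omega))=0$.
- **(b)** If $g(t)=g(t')$, then $g(t+j\omega)=g(t'+j\omega)$.
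- **(c)** If $g$ is continuous at $t$, it is continuous at $t+j\omega$.
- **(d)** We have $0<\omega<1$ and $0<g(t+\omega)-g(t)<2\pi$.

*Proof.* (a) Suppose some $y$ is strictly better at $t$. By left-continuity, it is better on a short interval ending at $t$. Keep the sampling rule, but report $y$ on that interval. This preserves privacy and lowers (6), a contradiction. Differentiating at the minimizer gives $G=0$.

(b, c) Let $y_j\le z_j$ be two sequences whose consecutive triples satisfy $G=0$. If $y_i=z_i$, strict monotonicity of $G$ forces $y_{i\pm1}=z_{i\pm1}$. So the sequences coincide. For (b), apply this to $g(t+j\omega)$ and $g(t'+j\omega)$. For (c), apply it to $g(t+j\omega)$ and the corresponding right limits, which satisfy $G=0$ by continuity.

(d) If $\omega\in\{0,1\}$, the mechanism ignores its input. Some constant report $y_*$ is then optimal. That mechanism has profile $y_*+2\pi\lceil t\rceil$ and rotation number $1/2$, which violates (b) at $t=1/4$, $t'=3/4$. So $0<\omega<1$.

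If $g(t+\omega)$ equals $g(t)$ or $g(t+1)$, then by (b) the increments of $g(t+j\omega)$ are all $0$ or all $2\pi$. Both contradict $g(t+j\omega)=2\pi j\omega+O(1)$. ∎

### A.4 Proof of Theorem 3.4

Let $\mathcal M_{g,\omega}$ be optimal.

**Rational case.** Suppose $\omega=k/n$ in lowest terms. Each profile $g_\tau(t)=g(\tau+\lceil nt\rceil/n)$ gives a $(k,n)$-RR. By (3), their errors, averaged over $\tau\in[0,1/n]$, equal $Err^*$. So one of them is optimal.

The numbers $\omega$ and $1$ generate $\frac1n\mathbb Z$. If $g(t)=g(t+1/n)$ for some $t$, Lemma A.1(b) would make $g$ constant on $t+\frac1n\mathbb Z$, which is impossible. So the values $g(j/n)$, $0\le j<n$, are distinct modulo $2\pi$. They belong to the output set by left-continuity.

**Irrational case.** If $\nu_g$ had an atom, $g$ would be constant on an open interval. By Lemma A.1(b), it would be constant on every translate of that interval by $\mathbb Z+\omega\mathbb Z$. These cover $\mathbb R$, a contradiction. So $\nu_g$ has no atoms, and its support has no isolated points.

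If $g$ is continuous, the support is $\mathbb T$. Otherwise, Lemma A.1(c) shows that the jumps of $g$ are dense. The support then has empty interior, so it is a Cantor set.

**Uniqueness of the rotation number.** Mix mechanisms of types $(\nu_1,\omega_1)$ and $(\nu_2,\omega_2)$ with weights proportional to $\theta(\lambda+\omega_1)$ and $(1-\theta)(\lambda+\omega_2)$. The mixture has type
$$
\big(\theta\nu_1+(1-\theta)\nu_2,\ \theta\omega_1+(1-\theta)\omega_2\big).
$$
If both mechanisms are optimal, so is the mixture. By Lemma 3.2, it is a rotation mechanism of that type.

Suppose two different rotation numbers are optimal. Then so is a rational number between them, and hence some optimal mechanism is finite. Mix it with an optimal mechanism of a different rotation number, choosing $\theta\in(0,1)$ so that the new rotation number is irrational. The mixture has atoms, contradicting the irrational case.

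**Uniqueness of the mechanism.** Let $\omega$ be irrational, and take optimal mechanisms of types $(\nu_1,\omega)$ and $(\nu_2,\omega)$. Their average is $\mathcal M_{g,\omega}$, where $\nu_g=(\nu_1+\nu_2)/2$ and $g$ is strictly increasing.

For almost every $x$, the function $a(x,\cdot)$ of the average is the indicator of $W_x=g((s(x)-\omega,s(x)])$. Since $0\le a_i\le1$, the function $a_1(x,\cdot)$ equals the same indicator $\nu_1$-almost everywhere. Hence $\nu_1(W_x)=\omega$.

Put $\psi=(d\nu_1/d\nu_g)\circ g$, a bounded periodic function. Since $h$ is strictly increasing, $s(x)$ is continuous and onto. Therefore $\int_{s-\omega}^s\psi=\omega$ for every real $s$. Taking Fourier coefficients gives
$$
\hat\psi(j)\big(1-e^{-2\pi ij\omega}\big)=0\qquad(j\ne0).
$$
So $\psi=1$ almost everywhere, and $\nu_1=\nu_2$. By Lemma 3.2, the mechanisms agree.

**Dependence on $\varepsilon$.** Let $\varepsilon_i\to\varepsilon\in(0,\infty)$, and apply the compactness argument of Appendix A.2 to optimal pairs. Comparing with any fixed pair in (3) shows that every limit is optimal at $\varepsilon$. Hence $Err^*$ and $\omega$ are continuous.

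The profile $2\pi t$ gives $Err^*\le\ell(\pi\omega')+\lambda\ell(\pi)/\omega'$ for every $\omega'\in(0,1)$. So $Err^*\to0$ as $\varepsilon\to\infty$. Every limit $(g,\omega)$ of optimal pairs then has $C(g(t),g(t+\omega))=0$ almost everywhere. This forces $g(t+\omega)=g(t)$ almost everywhere, so $\omega=0$. ∎

### A.5 Proof of Lemma 3.6

For a mechanism of the form (2),
$$
\begin{aligned}
(\lambda+\omega)(Err-R_r)
&=\int\Big[\lambda(U(y)-R_r)+\int a(x,y)\big(\ell(d(x,y))-\ell(r(x))\big)f(x)\,dx\Big]\nu(dy)\\
&\ge\int\Psi_r\,d\nu.
\end{aligned}\tag{7}
$$
Equality holds if $a=\mathbf 1[d<r]$ almost everywhere. This proves part 1.

For part 2, note that $h$ is continuous and onto. If $h(t)=h(t')$, both monotone summands of $h$ agree at $t$ and $t'$. So $r$ is well defined, and Lemma A.1(d) gives $0<r<\pi$. At $x=h(t)$,
$$
x+r(x)=g(t),\qquad x-r(x)=g(t-\omega).
$$
By Lemma A.1(b), both functions $x\pm r(x)$ are strictly increasing. Hence $r$ is $1$-Lipschitz. It also follows that $|x-g(t)|<r(x)$ exactly when $h(t)<x<h(t+\omega)$, with equality only at the two endpoints.

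We may therefore differentiate $\Psi_r$ under the integral. This gives
$$
\Psi_r'(g(t))=G(g(t-\omega),g(t),g(t+\omega))=0.
$$
So $\Psi_r$ is constant. Equality holds in (7), so the constant is $(\lambda+\omega)(Err^*-R_r)$.

It remains to prove $R_r=Err^*$. Let $\rho_u(x)$ be the $u$-quantile of $d(x,Y)$ for $Y\sim\nu_g$. It is continuous in $u$ because $\nu_g$ has full support. For $x=h(t)$, the profile maps $(t-\omega,t]$ to distances at most $r(x)$ from $x$, and $(t,t+1-\omega]$ to distances at least $r(x)$. Thus $\rho_\omega=r$. By the nearest-output property in Appendix A.1,
$$
(\lambda+\omega')Err(\mathcal M_{g,\omega'})=\lambda\int U\,d\nu_g+\int_{\mathbb T}\int_0^{\omega'}\ell(\rho_u(x))\,du\,f(x)\,dx.
$$
Differentiating at the interior minimizer $\omega'=\omega$ gives $Err^*=R_r$. ∎

### A.6 Proof of Theorem 3.7

Let $f_-$ and $f_+$ be the left and right limits of $f$ at $x_0$. After a reflection, assume $f_-<f_+$. Fix $n\ge2$ so large that
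$$
S:=f_-\Big(\frac{n^{p+1}}{(n-1)^p}-n\Big)+f_+\Big(\frac{n^{p+1}}{(n+1)^p}-n\Big)<0.
$$
This is possible because $S\to p(f_--f_+)$.

Suppose that continuous optimal profiles exist along a sequence $\varepsilon\to\infty$. All asymptotics below refer to this sequence. The functions $r$ of Lemma 3.6 are $1$-Lipschitz and satisfy $\int\ell(r)f=Err^*\to0$. By the Arzelà–Ascoli theorem, $\max r\to0$.

**The bins near the jump are almost equal.** Choose $t$ with $h(t)=x_0$, and put
$$
y_j=g(t+j\omega),\qquad\delta_j=\tfrac12(y_j-y_{j-1}),\qquad A_j=A(t+j\omega)=[y_j-\delta_j,y_j+\delta_{j+1}).
$$
For each fixed $j$, the arc $A_j$ shrinks to $x_0$. It lies on the right of $x_0$ if $j\ge0$ and on the left otherwise.

Let $\eta=\delta_0+\delta_1$ be the length of $A_0$. The function $r$ equals $\delta_0$ and $\delta_1$ at the ends of $A_0$, so $r\le\eta$ on $A_0$. The equation $\Psi_r(y_0)=0$ gives
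$$
\lambda(U(y_0)-Err^*)\le\ell(\eta)\int_{A_0}f=O(\eta^{p+1}).
$$
Since $\min U>0$, we get $\lambda=O(\eta^{p+1})$. For fixed $j$, the equation $G(y_{j-1},y_j,y_{j+1})=0$ now reads
$$
(1+o(1))\ell(\delta_j)-(1+o(1))\ell(\delta_{j+1})=o(\eta^p).
$$
The case $j=0$ gives $\delta_0\sim\delta_1\sim\eta/2$. Induction in both directions gives $\delta_j\sim\eta/2$ for every fixed $j$.

**Moving one bin helps.** For any arc $B$ and point $y$,
$$
\lambda(U(y)-R_r)+\int_B\big(\ell(d(x,y))-\ell(r(x))\big)f(x)\,dx\ge\Psi_r(y)=0, \tag{8}
$$
with equality for $(B,y)=(A_j,y_j)$.

Cut $A_{-n}\cup\dots\cup A_{-1}$ into $n-1$ equal arcs, and cut $A_0\cup\dots\cup A_{n-1}$ into $n+1$ equal arcs. Pair each new arc with its midpoint. Sum (8) over the $2n$ new pairs and subtract the equalities for the $2n$ old pairs.

The terms containing $R_r$ and $\ell(r)$ cancel. The terms containing $U$ contribute $o(\lambda)$, because all points tend to $x_0$. Define $\kappa>0$ by $2\int_0^{\eta/2}\ell\sim\kappa\eta^{p+1}$. What remains is
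$$
0\le\kappa\eta^{p+1}(S+o(1)),
$$
a contradiction. The statement about Cantor sets now follows from Theorem 3.4. ∎

### A.7 Proof of Theorem 4.1

For a balanced prior, $U\equiv1$ and
$$
\int_u^v\cos(x-y)f(x)\,dx=\operatorname{Re}\big(e^{-iy}(\gamma(v)-\gamma(u))\big).
$$
By Lemma A.1(d), the length of $A(t)$ lies in $(0,2\pi)$, so its chord is nonzero. By Lemma A.1(a), $g(t)$ is the direction of that chord.

Put $\delta=\frac12(g(t)-g(t-\omega))$. At $\gamma(h(t))$, the tangent has direction $h(t)$. The incoming and outgoing chords have directions $h(t)-\delta$ and $h(t)+\delta$. This is the law of reflection.

Next, take a polygon as in the definition of $P_{k,n}$ and arbitrary outputs $y_j$. Report $y_j$ with probability $(\lambda+\mathbf 1[x\in[x_j,x_{j+1})])/(k+n\lambda)$. Then
$$
1-Err=\frac1{k+n\lambda}\sum_{j<n}\operatorname{Re}\big(e^{-iy_j}(\gamma(x_{j+1})-\gamma(x_j))\big).
$$
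Maximizing over the $y_j$ turns the sum into the perimeter. These mechanisms include the chain mechanisms of Appendix A.2, so Theorem 3.3 gives both formulas. ∎

### A.8 Proof of Theorem 4.2

Write $f=bD^{-3}$. Differentiation gives
$$
\Big(\frac{\sin x}{D}\Big)'=\frac{\cos x}{D^3},\qquad\Big(\frac{\cos x}{D}\Big)'=-\frac{(1-m)\sin x}{D^3}. \tag{9}
$$
So the table is an ellipse with semi-axes $b/\sqrt{1-m}$ and $b/(1-m)$. Its diameter is
$$
\Delta=|\gamma(\pi)-\gamma(0)|=\int_0^\pi\sin x\,f(x)\,dx.
$$

**Normalization.** Fix $J\in(0,1)$ and put $K_\pm=D\cos r\mp Jm\sin x\cos x$. From $\sin r=JD$, we obtain
$$
1\pm r'=\frac{K_\pm}{D\cos r},\qquad K_\pm^2+m\sin^2(x\pm r)=\cos^2r+J^2m\cos^2x=1-J^2(1-m).
$$
Thus $K_\pm^2=w(x\pm r)^{-2}\ge(1-J^2)(1-m)>0$. Since $K_\pm(0)>0$, we have $K_\pm=1/w(x\pm r)$. Hence $x\pm r(x)$ are strictly increasing, and
$$
\frac d{dx}\int_{x-r(x)}^{x+r(x)}w(y)\,dy=\frac1{D\cos r}-\frac1{D\cos r}=0.
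$$
So $Z$ is independent of $x$. The mechanism has the form (2), with $\nu\propto w\,dy$ and $a=\mathbf 1[d<r]$.

**Certificate.** Given $y$, define $x_1,x_2$ by $x_1+r(x_1)=y=x_2-r(x_2)$. By (9),
$$
\Psi_r'(y)=\int_{x_1}^{x_2}\sin(y-x)f(x)\,dx=\frac b{1-m}\left[\frac{\cos(y-x)-m\sin x\sin y}{D(x)}\right]_{x_1}^{x_2}.
$$
When $y=x\pm r(x)$, the numerator equals $DK_\pm$. The bracketed expression is therefore $1/w(y)$ at both ends, so $\Psi_r$ is constant. Equation (5) says that $\Psi_r(\pi/2)=0$. Whenever it holds, Lemma 3.6(1) proves optimality and gives $1-Err^*=\int\cos r\,f$.

**Solving for $J$.** Equation (5) defines a positive continuous function $\lambda(J)$, which tends to $0$ as $J\to0$. As $J\to1$, we have $\cos r\to\sqrt m\,|\sin x|$. The two integrals in (5) then tend to $(1-\sqrt m)\Delta$ and $2\sqrt m\,\Delta$. Hence
$$
\lambda(J)\to\lambda_c:=\frac{1-\sqrt m}{2\sqrt m}=\frac1{e^{\varepsilon_c}-1},
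$$
which is read as $\infty$ when $m=0$. So (5) has a solution for every $\varepsilon>\varepsilon_c$. It is unique because $\int\cos r\,f$ is strictly decreasing in $J$ and must equal $1-Err^*$.

**Binary regime.** Let $m>0$. Letting $J\to1$ and using continuity of $Err^*$ gives
$$
1-Err^*(\varepsilon_c)=2\sqrt m\,\Delta=\frac{2\Delta}{1+2\lambda_c}.
$$
By Theorem 4.1, $(1+2\lambda_c)P_{k,n}\le2\Delta(k+n\lambda_c)$. We also have $P_{k,n}\le n\Delta$. For $\lambda\ge\lambda_c$, add $2(\lambda-\lambda_c)$ times the second inequality to the first. This yields
$$
\frac{P_{k,n}}{k+n\lambda}\le\frac{2\Delta}{1+2\lambda}.
$$
Binary RR with outputs $\pm\pi/2$ attains the right side, so it is optimal. ∎

### A.9 Proof of Theorem 4.3

Describe a billiard state by $(x,\delta)\in\mathbb T\times(0,\pi)$: the ball leaves $\gamma(x)$ at angle $\delta$ to the tangent. A curve in this cylinder is *rotational* if it is simple, closed, and winds around once. We use the following result.

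**Theorem (Bialy and Mironov [11, Theorem 1.1]).** Let $\gamma$ be a centrally symmetric, simple closed $C^2$ curve of positive curvature. Suppose its billiard map has a continuous rotational invariant curve of rotation number $1/4$ consisting of $4$-periodic orbits. If the region between that curve and $\{\delta=0\}$ is foliated by continuous rotational invariant curves, then $\gamma$ is an ellipse.

**Lemma A.2.** Let $f$ be continuous, positive and balanced. Suppose that for every $\varepsilon\ge\varepsilon_0$ some optimal profile is continuous, and let $r_\varepsilon$ be its function from Lemma 3.6. Then the graphs of the $r_\varepsilon$ are invariant curves with rotation numbers $\omega(\varepsilon)$. They continuously foliate $\{0<\delta\le r_{\varepsilon_0}(x)\}$.

*Proof.* By Appendix A.7, the billiard map sends the point of the graph over $h(t)$ to the point over $h(t+\omega)$. So the graph is invariant, and all its orbits have rotation number $\omega(\varepsilon)$.

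Since $U\equiv1$, formula (3) becomes
$$
1-Err(\mathcal M_{g,\omega})=\frac{\omega-\int_0^1C(g(t),g(t+\omega))\,dt}{\lambda+\omega}. \tag{10}
$$
Suppose $\omega(\varepsilon)=\omega(\varepsilon')$ with $\varepsilon,\varepsilon'\ge\varepsilon_0$. The numerator of (10) does not involve $\lambda$, so the same continuous profile is optimal at both levels. Lemma 3.6 gives $Err^*(\varepsilon)=R_r=Err^*(\varepsilon')$. The numerator is positive by Theorem 4.1, so $\varepsilon=\varepsilon'$.

Different levels thus have different rotation numbers. Their graphs are disjoint, and hence strictly ordered. Now
$$
\int\ell(r_\varepsilon)f=Err^*(\varepsilon)
$$
is nonincreasing, continuous, and tends to $0$. So $r_\varepsilon(x)$ is strictly decreasing in $\varepsilon$. Each one-sided limit in $\varepsilon$ is a $1$-Lipschitz function that lies on one side of $r_\varepsilon$ and has the same value of this integral. It therefore equals $r_\varepsilon$. Likewise, the limit $r_\infty$ is $0$.

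Hence $(x,\varepsilon)\mapsto(x,r_\varepsilon(x))$ is a continuous bijection from the compact space $\mathbb T\times[\varepsilon_0,\infty]$ onto $\{0\le\delta\le r_{\varepsilon_0}(x)\}$. It is therefore a homeomorphism. ∎

We now prove Theorem 4.3. Condition 2 implies condition 1 by Theorem 4.2. For the converse, assume condition 1. Antipodal symmetry makes the table centrally symmetric.

A convex curve of perimeter $1$ has diameter at least $1/\pi$, by Cauchy's formula. At $\lambda=1$, Theorem 4.1 therefore gives
$$
1-Err^*\ge\frac{P_{1,2}}3\ge\frac2{3\pi}>\frac15.
$$
By (10), $1-Err^*\le\omega/(1+\omega)$. Hence $\omega(\ln2)>1/4$.

Since $\omega$ is continuous and tends to $0$, there is a largest $\varepsilon_0$ with $\omega(\varepsilon_0)=1/4$. For $\varepsilon\ge\varepsilon_0$, we have $\omega(\varepsilon)\le1/4$, so Theorem 3.4 rules out optimal mechanisms with two outputs. Condition 1 then supplies continuous optimal profiles, and Lemma A.2 applies.

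The graph of $r_{\varepsilon_0}$ consists of $4$-periodic orbits, because $h(t+1)=h(t)+2\pi$. By the theorem of Bialy and Mironov, the table is an ellipse. Since $f$ is its radius of curvature, (9) shows that $f$ is elliptical. ∎
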